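\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\kzC}{\textsc{$(k,z)$-Clustering}}

\title{\bf Coresets for Clustering under Symmetric Norms:\\
One Parameter Replaces the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Vishnoi showed that coresets for \kzC{} can have size independent of the
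dimension $d$ in $\ell_p$ for $1\le p\le2$, and observed that this is impossible in
$\ell_\infty$. We ask which feature of a norm determines the size of its coresets, and
answer the question for all symmetric norms. We define an explicit parameter $D(\eps)$,
the \emph{block dimension} of the norm. For $z\ge2$, large $k$ and
$d\gtrsim\log(1/\eps)$, the optimal coreset size is $k\eps^{-z}D(\Theta(\eps))$ up to
a factor $\mathrm{polylog}(kd/\eps)$, and one round of importance sampling attains it.
For $1\le z<2$ our bounds differ by at most a further factor $\eps^{z-2}$.
For $\ell_p$ we obtain size $\tilde O(k\eps^{-z-\max\{2,p\}})$ with no dependence on
$d$, for all constants $p,z\ge1$, and show that this is optimal for large $k$.
This settles the case $p>2$ left open by Huang and Vishnoi.
For general symmetric norms a logarithmic dependence on $d$ is unavoidable, even within
a factor $1.01$ of the Euclidean norm. Our main tool is a short sketch of a center from
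which its distances to any given finite set can be estimated.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

This paper concerns coresets for \kzC{} when distances are measured in a general
symmetric norm. The power $z\ge1$ is a constant, and hidden constants may depend on it.

\paragraph{\kzC{} under a symmetric norm.}
A norm $\|\cdot\|$ on $\R^d$ is \emph{symmetric} if it is invariant under permutations
and sign changes of the coordinates. Examples are the $\ell_p$, Orlicz and Lorentz norms,
and the top-$t$ norm $\|x\|_{(t)}$, which sums the $t$ largest values $|x_i|$.
Given a finite dataset $X\subseteq\R^d$, one seeks a set $C\subseteq\R^d$ of at most $k$
centers that minimizes
\[
\cost_z(X,C):=\sum_{x\in X}\dist^z(x,C),\qquad \dist(x,C):=\min_{c\in C}\|x-c\|.
\]
The case $z=1$ is \textsc{$k$-Median} and the case $z=2$ is \textsc{$k$-Means}.

\paragraph{Coresets.}
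A coreset is a small weighted sample that can stand in for $X$ whichever centers are chosen.

\begin{definition}[\bf Coreset]\label{def:coreset}
An $\eps$-coreset of $X$ is a set $S\subseteq X$ with weights $w:S\to\R_{\ge0}$ such that
$\sum_{x\in S}w(x)\,\dist^z(x,C)\in(1\pm\eps)\,\cost_z(X,C)$ for every set
$C\subseteq\R^d$ of at most $k$ centers.\footnote{We require $S\subseteq X$, as
in~\cite{HLW24,HHLX26}. The definition in~\cite{HV20} also permits points outside $X$.
Our upper bounds hold under either definition. Our lower bounds are for subsets, with
arbitrary real weights.}
\end{definition}

For the Euclidean norm the optimal size does not depend on $d$~\cite{SW18,HV20}, and it
is now known up to logarithms~\cite{CLSS22,HLW24,HHLX26}. Much less is known for other
norms. Huang and Vishnoi~\cite{HV20} transferred their Euclidean bound to $\ell_p$ for
$1\le p<2$ by an embedding, pointed out that $\ell_\infty$ admits no such bound, and left
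$2<p<\infty$ open. For norms that have no suitable embedding into Hilbert space, the best
bound we know of is $\tilde O(kd\,\eps^{-\max\{2,z\}})$~\cite{CSS21}. It uses only that
the doubling dimension is $O(d)$, so it does not distinguish $\ell_3$ from $\ell_\infty$.
This suggests a more basic question.
\begin{center}
\emph{Given a norm, what number takes the place of $d$ in the optimal coreset size?}
\end{center}

\subsection{Our contributions}

Let $v^{\oplus j}$ denote the concatenation of $j$ copies of a vector $v$, padded with
zeros. The \emph{block dimension} $D(\delta)$ of a symmetric norm on $\R^d$ is the largest
$n$ such that
\[
\|v^{\oplus j}\|\ \ge\ \delta\sqrt j\,\|v^{\oplus n}\|
\qquad\text{for some $1\le j\le n$ and some nonzero }v\in\R^{\lfloor d/n\rfloor}.
\]
We show that this number answers the question. Below, $K$ is a sufficiently large
constant depending only on $z$.

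\begin{table}[t]
\centering
\caption{Coreset sizes that are linear in $k$. Logarithmic factors are omitted; they involve
$d$ only in the last two upper bounds. The lower bounds assume that $k$ and $d$ are large enough.}
\label{tab:results}
\smallskip
\begin{tabular}{llll}
\toprule
& Norm & Reference & Size\\
\midrule
Upper bounds & $\ell_2$ & \cite{CLSS22} & $k\eps^{-z-2}$\\
& $\ell_p$, $1\le p<2$ & \cite{HV20} & $k\eps^{-4z-2}$\\
& $\ell_p$, $1\le p<2$ & \cite{CLSS22}, embedding $\ell_p^p$ in $\ell_2^2$ & $k\eps^{-2z/p-2}$\\
& $\ell_p$, $1\le p<\infty$ & This paper & $k\eps^{-z-\max\{2,p\}}$\\
& any norm & \cite{CSS21} & $k\eps^{-\max\{2,z\}}\,d$\\
& any symmetric norm & This paper & $k\eps^{-\max\{2,z\}}\,D(\eps/K)$\\
\midrule
Lower bounds & $\ell_2$ & \cite{HLW24} & $k\eps^{-z-2}$\\
& $\ell_p$, $1\le p<\infty$ & This paper & $k\eps^{-z-\max\{2,p\}}$\\
& every symmetric norm & This paper & $k\eps^{-z}\,D(K\eps)$\\
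\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[\bf Informal, see Theorem~\ref{thm:main}]\label{thm:informal}
Under every symmetric norm on $\R^d$, importance sampling produces an $\eps$-coreset for
\kzC{} of size $k\,\eps^{-\max\{2,z\}}D(\eps/K)\cdot\mathrm{polylog}(kd/\eps)$.
\end{theorem}

The block dimension can be large only if the space contains a large copy of
$\ell_\infty$ (Section~\ref{sec:notions}). So, up to logarithms, the obstruction noticed
in~\cite{HV20} is the only one among symmetric norms. For $\ell_p$ we can also remove
the factors $\log d$.

\begin{corollary}[\bf Informal, see Corollary~\ref{cor:lp}]
For all constants $p,z\ge1$, every dataset in $\ell_p^d$ has an $\eps$-coreset of size
$k\,\eps^{-\max\{2,p\}}\min\{k,\eps^{-z}\}\cdot\mathrm{polylog}(k/\eps)$.
\end{corollary}

Our lower bound holds for each norm individually.

\begin{theorem}[\bf Size lower bound]\label{thm:lower}
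Fix any symmetric norm on $\R^d$, and let $0<\eps\le1/(2K)$ and $d\ge K\log(1/\eps)$.
For every $k\ge1$ there is a dataset all of whose $\eps$-coresets have size
$\Omega(k\,D(K\eps))$. If $k\ge\eps^{-z}D(K\eps)$, there is a dataset all of whose
$\eps$-coresets have size $\Omega(k\,\eps^{-z}D(K\eps))$.
\end{theorem}

For $z\ge2$ and large $k$, Theorems~\ref{thm:informal} and~\ref{thm:lower} agree up to
logarithms and a constant rescaling of $\eps$; see Table~\ref{tab:results}. For example,
the optimal size for \textsc{$k$-Means} under the top-$t$ norm is
$\tilde\Theta(k\eps^{-2}\min\{d,\,d/(t\eps^2)\})$. In high-dimensional $\ell_p$ the bounds
agree for all $z\ge1$, both for constant $k$ and for $k\ge\eps^{-z-\max\{2,p\}}$.

Two gaps remain. We do not determine the exact trade-off between $k$ and $\eps$ below the
threshold in Theorem~\ref{thm:lower}. Also, for $z<2$ a factor of at most $\eps^{z-2}$
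separates the bounds for some norms, such as $\ell_\infty^d$; Remark~\ref{rem:median}
gives a general setting in which this factor disappears.

Finally, we show that a dependence on $\log d$ and the assumption of symmetry are both needed.

\begin{theorem}[\bf Nearly Euclidean norms]\label{thm:log}
Let $0<\eta\le1/60$ and let $d$ be sufficiently large. There is a symmetric norm on $\R^d$
with $\|x\|_2\le\|x\|\le(1+\eta)\|x\|_2$ such that, for all $k\ge1$ and $\eps\le\eta/9$,
some dataset requires $\eps$-coresets of size $\Omega(k\log d)$. If the norm need only be
invariant under sign changes, the bound becomes $\Omega(kd)$.
\end{theorem}

\subsection{Other related works}

Importance sampling for clustering goes back to~\cite{LS10,FL11}. Our analysis of it in
Section~\ref{sec:sampling} adapts the chaining arguments of~\cite{CLSS22,BCPSS24}.
Coresets in doubling metrics were studied in~\cite{HJLW18,CSS21}, and Hu, Huang, Li and
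Xu~\cite{HHLX26} recently obtained tight bounds for that class as a whole. Such bounds
do not say what happens in a prescribed norm. The layout of our lower bound, with active
and passive copies of a gadget whose clusters share centers, is due to Huang, Li and
Wu~\cite{HLW24} in the Euclidean case.

Symmetric norms have been treated as a class in streaming~\cite{BBCKY17} and in nearest
neighbor search~\cite{ANNRW17}. We borrow two ideas from that literature. One is to
subsample coordinates at a different rate for each magnitude~\cite{IW05,BBCKY17}. The
other is to control a symmetric norm through top-$t$ norms~\cite{ANNRW17,CS19}. Work on
ordered and minimum-norm clustering~\cite{BJKW19,CS19} applies a symmetric norm to the
vector of distances, whereas here the norm defines the distance itself.

\section{Our notions of block dimension and center entropy}\label{sec:notions}

We normalize every symmetric norm so that $\|e_1\|=1$. Then
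$\|x\|_\infty\le\|x\|\le\|x\|_1$, and $\|x\|$ is monotone in each $|x_i|$. We write $x^*$
for the nonincreasing rearrangement of $(|x_i|)_i$, $x\oplus y$ for concatenation,
$\one_I$ for the indicator vector of $I$, and $a_+=\max\{a,0\}$.

\begin{definition}[\bf Block dimension]\label{def:block}
For $1\le n\le d$ let
\[
\rho(n):=\max_{0\neq v\in\R^{\lfloor d/n\rfloor}}\ \max_{1\le j\le n}\
\frac{\|v^{\oplus j}\|}{\sqrt j\,\|v^{\oplus n}\|},
\]
and let $\rho(n):=0$ for $n>d$. For $\delta\in(0,1]$ let
$D(\delta):=\max\{n:\rho(n)\ge\delta\}$.
\end{definition}

The function $D$ is nonincreasing. Taking $j=n$ shows that
$\min\{d,\lfloor\delta^{-2}\rfloor\}\le D(\delta)\le d$.

\begin{example}\label{ex:norms}
In $\ell_p$ the ratio in Definition~\ref{def:block} equals $j^{1/p-1/2}n^{-1/p}$. Hence
$D(\delta)=\min\{d,\lfloor\delta^{-\max\{2,p\}}\rfloor\}$ for $p<\infty$, and
$D(\delta)=d$ for $p=\infty$.

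For the top-$t$ norm,
$\|v^{\oplus j}\|/\|v^{\oplus n}\|\le\min\{1,jd/(tn)\}\le\sqrt{jd/(tn)}$, while the
all-ones vector gives $\rho(n)\ge\lceil2tn/d\rceil^{-1/2}$. Hence
$D(\delta)=\Theta(\min\{d,\,d/(t\delta^2)\})$.
\end{example}

To see the link with $\ell_\infty$, let $v,j$ witness $n=D(\delta)$. Then $j\le\delta^{-2}$.
The sum of $M=\lfloor n/j\rfloor\ge\lfloor\delta^2D(\delta)\rfloor$ disjoint copies of
$v^{\oplus j}$ has norm at most $\|v^{\oplus j}\|/\delta$. These copies therefore span
$\ell_\infty^M$ with distortion at most $1/\delta$.

\paragraph{Center entropy.}
The second notion counts the centers that a finite set of points can tell apart.

\begin{definition}[\bf Center entropy]\label{def:entropy}
Two points $c,c'$ of the unit ball are \emph{$\delta$-separated by} $Y\subseteq\R^d$ if
$\bigl|\|y-c\|-\|y-c'\|\bigr|>\delta(1+\|y\|)$ for some $y\in Y$.
Let $H(n,\delta)$ be the maximum of $\log|P|$ over all sets $Y$ with $|Y|\le n$ and all
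subsets $P$ of the unit ball that are pairwise $\delta$-separated by $Y$.
\end{definition}

This quantity is finite, since each $\|y-c\|$ ranges over an interval of length at most $2$.

\section{Prior results on majorization and discrepancy}

Besides standard concentration and symmetrization inequalities, we use three known results.
The first is for the upper bound and the other two are for the lower bound.

\begin{theorem}[\bf Fan dominance, see~{\cite[Chapter IV]{Bha97}}]\label{thm:fan}
If $\|x\|_{(t)}\le\|y\|_{(t)}$ for all $t\in[d]$, then $\|x\|\le\|y\|$ for every symmetric norm.
\end{theorem}

\begin{theorem}[\bf Euclidean sections with sign entries~\cite{Sch81}]\label{thm:kashin}
There is $c_0>0$ such that for all $1\le m\le c_0j$ some matrix $M\in\{\pm1\}^{m\times j}$
satisfies $\|M^\top\alpha\|_1\ge c_0j\|\alpha\|_2$ for all $\alpha\in\R^m$.
\end{theorem}

\begin{theorem}[\bf Rounding~\cite{Spe85,LSV86}]\label{thm:spencer}
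For every $M\in[-1,1]^{m\times j}$ and $\tau_0\in[-1,1]^j$ there is $\tau\in\{\pm1\}^j$ with
$\|M(\tau-\tau_0)\|_\infty=O(\sqrt m)$.
\end{theorem}

\section{Technical overview}

\paragraph{Replacing terminal embeddings.}
The Euclidean analysis of~\cite{HV20} uses a terminal embedding~\cite{NN19} to move the
sample and all possible centers into few dimensions. For a general symmetric norm we have
no such embedding. However, the analysis of sampling needs only a bound on the center
entropy (Theorem~\ref{thm:sampling}). It is therefore enough to describe a center $c$ by
about $D(\delta)$ bits from which the distances $\|y-c\|$, $y\in Y$, can be estimated.

\paragraph{Sketching a center.}
Suppose first that $c$ has $sb$ nonzero coordinates of equal magnitude $\lambda$, and that
we sample about $s$ of them. A top-$t$ norm is a minimum over thresholds of sums over
coordinates. Hence, for $t=jb$ with $j\le s$, one expects to estimate $\|y-c\|_{(t)}$ with
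error about $\lambda b\sqrt j$. This is the top-$t$ norm of $j^{-1/2}v^{\oplus j}$, where
$v=\lambda\one_{[b]}$. Fan dominance turns these errors into an error in the given norm.
Since $\|c\|=\|v^{\oplus s}\|$, the relative error is governed by $\rho(s)$.

A general center is handled by telescoping over its binary digits. The difficulty is that a
coarse rounding of $c$ may push far more than $t$ coordinates of $y-c$ above the threshold,
which inflates the variance. We raise the threshold at each level by the rounding error of
that level. The telescoping sequence then becomes monotone, and the excess variance is paid
for by the slack in the minimum over thresholds.

\paragraph{Size lower bounds.}
The vectors that witness $D(\delta)$ yield $\Omega(D(\delta))$ points whose distances to a
single center can be raised or lowered independently by $\Omega(\delta)$. To gain the factor
$\eps^{-z}$ we replace each point by a small cluster of labeled points and use one center per
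label. The norm must then respond both to the perturbation and to a wrong label. In
$\ell_\infty$, for instance, this happens only where the two parts of the vector have nearly
equal norm. A one-dimensional convex minimization finds a suitable balance in every norm.

\section{Our algorithm and main theorem}

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1: Importance sampling under a norm}

\smallskip
\textbf{Input:} a dataset $X$, the number of centers $k$, and a sample size $N$.
\begin{enumerate}
\item Compute a constant-factor approximate solution $A$ and let $\Phi:=\cost_z(X,A)$.
Let $a(x)$ be a nearest point of $A$ to $x$, and let $X_a:=\{x:a(x)=a\}$.
Discard centers with empty clusters. If $\Phi=0$, output the at most $k$ distinct points
of $X$ with their multiplicities.
\item Define $r(x)>0$ by $r(x)^z:=\|x-a(x)\|^z+\Phi/(k|X_{a(x)}|)$, and let
$W:=\sum_{x\in X}r(x)^z$.
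\item Draw $x_1,\dots,x_N$ independently, choosing $x$ with probability $r(x)^z/W$.
Output these points, giving $x_i$ the weight $W/(N\,r(x_i)^z)$.
\end{enumerate}}}
\end{center}

The set $A$ can be found in polynomial time by local search over centers in $X$~\cite{GT08}.
The remaining steps use $O(k|X|)$ evaluations of the norm.

\begin{theorem}[\bf Coresets under a symmetric norm]\label{thm:main}
Fix a symmetric norm on $\R^d$, $k\ge1$ and $\eps\in(0,1/4]$. For some
\[
N=O\Bigl(k\,\eps^{-2}\log^7(kd/\eps)\cdot
\max_{\eps/K\le\delta\le1}\ \delta^2\min\{k,\delta^{-z}\}\,D(\delta)\Bigr),
\]
Algorithm~1 outputs an $\eps$-coreset for \kzC{} with probability at least $0.9$.
\end{theorem}

The maximum is $O(\eps^{2-z}D(\eps/K))$ for $z\ge2$ and is at most $D(\eps/K)$ for $z\le2$.
This gives Theorem~\ref{thm:informal}.

\subsection{Proof of the main Theorem~\ref{thm:main}}

We combine a sampling theorem, valid for any norm, with our main technical lemma.

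\begin{theorem}[\bf From center entropy to coresets]\label{thm:sampling}
Fix any norm and $\eps\in(0,1/4]$. Suppose that, for a sufficiently large constant $K_0$ and
all $\delta\in[\eps/2,1/4]$,
\[
N\ \ge\ K_0\,k\,\eps^{-2}\log^2(1/\eps)\cdot\delta^2\min\{k,\delta^{-z}\}\,
\bigl(H(2N,\delta)+\log(N/\eps)\bigr).
\]
Then Algorithm~1 outputs an $O(\eps)$-coreset with probability at least $0.9$.
\end{theorem}

\begin{lemma}[\bf Block dimension bounds center entropy]\label{lem:entropy}
For every symmetric norm on $\R^d$, $n\ge1$ and $\delta\in(0,1/4]$,
\[
H(n,\delta)=O\bigl(D(\delta/50)\log^5(nd/\delta)\bigr).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:sampling} with $\eps$ divided by a constant, bound $H$ by
Lemma~\ref{lem:entropy}, and rename $\delta/50$ as $\delta$. The maximum in
Theorem~\ref{thm:main} is at most $kd$, so $\log N=O(\log(kd/\eps))$ and the stated $N$
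satisfies the hypothesis.
\end{proof}

\begin{remark}[\bf The case $1\le z<2$]\label{rem:median}
Suppose the norm is defined on all finitely supported sequences, and that the supremum
$D_\infty(\delta)$ of $D(\delta)$ over $d$ is finite for every $\delta$. The inequality
$\|v^{\oplus Mn}\|\le M\|v^{\oplus n}\|$ gives $D_\infty(\delta/M)\ge M D_\infty(\delta)$
for integers $M\ge1$. Hence $\delta D_\infty(\delta)\le2\delta'D_\infty(\delta')$ for
$\delta'\le\delta$. Theorem~\ref{thm:main} then gives size
$\tilde O(k\eps^{-z}D_\infty(\eps/K))$ for every $z\ge1$. This matches
Theorem~\ref{thm:lower} once $d$ is large enough that $D(K\eps)=D_\infty(K\eps)$.
\end{remark}

\subsection{Analyzing Algorithm 1}\label{sec:sampling}

Here we prove Theorem~\ref{thm:sampling}. For a fixed sample write $a_i=a(x_i)$,
$r_i=r(x_i)$ and $Y=\{x_i,a_i:i\in[N]\}$. Define the truncated distances
\[
f_i^\delta(y,C):=\min\{\dist(y,C)/r_i,\ 1/\delta\}.
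\]

\begin{claim}[\bf Nets of centers]\label{claim:net}
For $\delta\le1/4$ there is a set $\mathcal N_\delta\subseteq\R^d$ with
$\log|\mathcal N_\delta|\le H(2N,\delta)+O(\log(N/\delta))$ and the following property.
For every center set $C$ there is $C_\delta\subseteq\mathcal N_\delta$ with
$|C_\delta|\le|C|$ such that
\[
|f_i^\delta(y,C_\delta)-f_i^\delta(y,C)|\le4\delta\,(1+f_i^\delta(y,C))
\qquad\text{for all }i\in[N],\ y\in Y.
\]
\end{claim}

\begin{proof}
Since $4\delta\le1$, the inequality is preserved under minima, so we may assume $C=\{c\}$.
Let $y_0\in Y$ be nearest to $c$, let $\lambda_0=\|c-y_0\|$, and let
$I=\bigcup_i[\delta r_i,r_i/\delta]$.

Suppose $\lambda_0\in I$, and let $\lambda\in[\lambda_0,2\lambda_0)$ be a power of two.
There are $O(N^2\log(1/\delta))$ possible pairs $(y_0,\lambda)$. For each pair fix a maximal
subset $P$ of the unit ball that is pairwise $\delta$-separated by $(Y-y_0)/\lambda$, and put
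$y_0+\lambda P$ into $\mathcal N_\delta$. By maximality, some $c'\in y_0+\lambda P$ satisfies
\[
\bigl|\|y-c\|-\|y-c'\|\bigr|\le\delta(\lambda+\|y-y_0\|)\le4\delta\|y-c\|
\qquad\text{for all }y\in Y.
\]
Truncation preserves this relative error.

Group the remaining centers by $y_0$ and by the component of $[0,\infty)\setminus I$ that
contains $\lambda_0$. Put one member $c'$ of each of these $O(N^2)$ groups into
$\mathcal N_\delta$. For each $i$, the component lies either below $\delta r_i$ or above
$r_i/\delta$. In the first case $\|c-c'\|\le2\delta r_i$. In the second case both truncated
distances equal $1/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
We have $\Phi\le W\le2\Phi$, so $Z_C:=\cost_z(X,C)/W=\Omega(1)$ for every $C$.
By the triangle inequality,
\begin{equation}\label{eq:anchors}
\sum_{a\in A}|X_a|\,\dist^z(a,C)=O(WZ_C).
\end{equation}

\emph{Cluster weights.}
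Let $\hat n_a$ be the total weight of the samples in $X_a$. Its mean is $|X_a|$, and each
sample contributes at most $2k|X_a|/N$. The hypothesis at $\delta=1/4$ makes $N$ at least a
large multiple of $k\eps^{-2}\log(2k)$. By Chernoff bounds, with probability at least $0.95$
we have $\hat n_a\in(1\pm\eps)|X_a|$ for all $a$. The same bounds show that
$\Gamma:=1+\max_a\hat n_a/|X_a|$ has expectation $O(1)$. Define
\[
h_i(C):=\frac{\dist^z(x_i,C)-\dist^z(a_i,C)}{r_i^z}.
\]
The cost of $C$ on the sample equals
$\sum_a\hat n_a\dist^z(a,C)+\frac WN\sum_ih_i(C)$, and its mean is $\cost_z(X,C)$.
On the event above, \eqref{eq:anchors} shows that the first sum is within
$O(\eps)\cost_z(X,C)$ of its mean. By symmetrization and Markov's inequality, it remains to
prove that, for independent uniform signs $\xi_i$,
\begin{equation}\label{eq:goal}
\E\sup_C\frac{|\langle\xi,h(C)\rangle|}{NZ_C}=O(\eps).
\end{equation}

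\emph{Chaining.}
Condition on the sample and let $T_i:=1+\dist(a_i,C)/r_i$. From \eqref{eq:anchors}, the
definition of the weights, and $r_i^z\ge\Phi/(k|X_{a_i}|)$, we get
\begin{equation}\label{eq:energy}
\sum_iT_i^z=O(\Gamma NZ_C),\qquad \max_iT_i^z=O(kZ_C).
\end{equation}
Let $h_i^\delta(C):=f_i^\delta(x_i,C)^z-f_i^\delta(a_i,C)^z$ and
$T_{i,\delta}:=\min\{T_i,1/\delta\}$. The numbers $\dist(x_i,C)/r_i$ and $\dist(a_i,C)/r_i$
are at most $T_i$ and differ by at most $1$. Thus $|h_i|\le zT_i^{z-1}$ and
$|h_i^\delta|\le zT_{i,\delta}^{z-1}$, and $h_i^\delta=h_i$ whenever $T_i\le1/\delta$.
These facts give the first two bounds below, and Claim~\ref{claim:net} gives the third:
\begin{align*}
|h_i(C)-h_i^\delta(C)|&=O(\delta T_i^z),\\
|h_i^\delta(C)-h_i^{2\delta}(C)|&=O(\delta T_{i,\delta}^z),\\
|h_i^\delta(C_\delta)-h_i^\delta(C)|&=O(\delta T_{i,\delta}^z).
\end{align*}

Let $\delta$ run over the powers of two from $1/4$ down to $\delta_0\in(\eps/2,\eps]$.
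Put $g^\delta:=h^\delta(C_\delta)$ and $g^{1/2}:=0$. By \eqref{eq:energy},
\[
\|h(C)-g^{\delta_0}\|_1=O(\eps\Gamma NZ_C),\qquad
\|g^\delta-g^{2\delta}\|_2^2=O\bigl(\delta^2\min\{k,\delta^{-z}\}\,\Gamma NZ_C^2\bigr).
\]
As $C$ varies, $g^\delta-g^{2\delta}$ takes at most $\exp(O(kH_\delta))$ values, where
$H_\delta:=H(2N,\delta)+\log(N/\eps)$. Over any $M$ Euclidean unit vectors $u$, the expected
maximum of $|\langle\xi,u\rangle|$ is at most $\sqrt{2\ln(2M)}$. So the conditional
expectation of the supremum in \eqref{eq:goal} is at most
\[
O(\eps\Gamma)+O(\sqrt\Gamma)\sum_\delta
\sqrt{\frac{k\,\delta^2\min\{k,\delta^{-z}\}\,H_\delta}{N}}\ =\ O(\eps\Gamma).
\]
Taking the expectation over the sample proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of the main technical Lemma~\ref{lem:entropy}}

\begin{proof}
Fix $Y$ with $|Y|\le n$. Set
\[
\eta:=\delta/50,\qquad s:=D(\eta)+1,\qquad L:=\lceil\log_2(2d/\eta)\rceil,\qquad
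Q:=2L^2\Lambda,
\]
where $\Lambda$ is a large constant times $\log(nd/\delta)$. Then $\rho(s)<\eta$.
Let $J$ be the set of powers of two in $[1,s]$, so $|J|\le L$.

\paragraph{Levels and the error vector.}
Let $\|c\|\le1$. For $-1\le l\le L$, obtain $c^l$ by rounding every coordinate of $c$ toward
zero to a multiple of $2^{-l}$. Then $c^{-1}=0$, $\|c-c^l\|_\infty\le2^{-l}$ and
$\|c^l-c^{l-1}\|_\infty\le2^{-l}$. Let $n_l$ be the size of the support of $c^l$, and let
\[
b_l:=\lfloor n_l/s\rfloor,\qquad v:=\sum_{l=0}^L2^{-l}\one_{[b_l]}\in\R^{\lfloor d/s\rfloor}.
\]
If $s>d$, all $b_l$ vanish and we read $v$ as the zero vector. For $j\le s$ we have
$(v^{\oplus j})^*=\sum_l2^{-l}\one_{[jb_l]}$. In particular $(v^{\oplus s})^*\le2c^*$
coordinatewise, so $\|v^{\oplus s}\|\le2$. Hence, for $j\le s$ and $t\in[d]$,
\begin{equation}\label{eq:v}
\|v^{\oplus j}\|\le2\eta\sqrt j,\qquad
\|v^{\oplus j}\|_{(t)}=\sum_{l=0}^L2^{-l}\min\{t,jb_l\}.
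\end{equation}
Define the nonnegative, nonincreasing vector
\[
e:=2^{1-L}\one_{[d]}+4v+\frac8L\sum_{j\in J}j^{-1/2}(v^{\oplus j})^*.
\]
It depends only on $n_0,\dots,n_L$. By \eqref{eq:v}, $\|e\|\le\eta+8\eta+16\eta=\delta/2$.

\paragraph{The sketch.}
Let $U_1,\dots,U_d$ be independent and uniform in $[0,1]$. Put $p_l:=\min\{1,Q/b_l\}$, with
$p_l=1$ if $b_l=0$, and $R_l:=\{i:U_i\le p_l\}$. The \emph{sketch} of $c$ consists of
$n_0,\dots,n_L$ and, for each $0\le l\le L$, the positions and values of the nonzero entries
of $c^l$ in $R_l$. The expected number of entries at level $l$ is $p_ln_l\le2sQ$, and each
takes $O(L)$ bits. So with probability at least $3/4$ the sketch has $O(sQL^2)$ bits.

We will construct numbers $\hat N(y,t)$, determined by $y$, $t$, $U$ and the sketch, such that
with probability at least $3/4$,
\begin{equation}\label{eq:decode}
\bigl|\hat N(y,t)-\|y-c\|_{(t)}\bigr|\le\|e\|_{(t)}\qquad\text{for all }y\in Y,\ t\in[d].
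\end{equation}
This implies the lemma, as follows. Let $P$ be pairwise $\delta$-separated by $Y$. For some
value of $U$, both events hold for at least half of the centers in $P$. Suppose two of these
centers, $c$ and $c'$, have the same sketch. Then for all $y\in Y$ and $t\in[d]$,
\[
\|y-c\|_{(t)}\le\|y-c'\|_{(t)}+2\|e\|_{(t)}=\|(y-c')^*+2e\|_{(t)}.
\]
Theorem~\ref{thm:fan} gives $\|y-c\|\le\|y-c'\|+\delta$, and likewise with $c,c'$ exchanged.
This contradicts separation. Therefore
$\log|P|=O(sQL^2)=O(D(\eta)\log^5(nd/\delta))$.

\paragraph{The estimator.}
Fix $y$ and $t$. Let $l_1$ be the largest level with $n_{l_1}\le t$, and $l_2$ the largest
level with $b_{l_2}\le t$. Then $-1\le l_1\le l_2\le L$. Define
\[
u_i:=\bigl(|y_i-c_i^{l_2}|-2^{-l_2}\bigr)_+ .
\]
Each $u_i$ is within $2^{1-l_2}$ of $|y_i-c_i|$. If $l_2<L$, then $b_{l_2+1}>t$, and
\eqref{eq:v} gives $\|v\|_{(t)}\ge2^{-l_2-1}t$. So in all cases
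\begin{equation}\label{eq:trunc}
\bigl|\|u\|_{(t)}-\|y-c\|_{(t)}\bigr|\le2^{1-l_2}t\le2^{1-L}t+4\|v\|_{(t)}.
\end{equation}
Let $\Theta_y$ consist of the numbers $(|y_i-g|-2^{-l})_+$ with $i\in[d]$,
$g\in2^{-L}\mathbb Z\cap[-1,1]$ and $-1\le l\le L$. This set has size $\mathrm{poly}(d/\delta)$,
does not depend on $c$, and contains every $u_i$. Let $T$ index $t$ largest entries of $u$.
For $\theta\in\Theta_y$ put
\[
G(\theta):=t\theta+\sum_{i}(u_i-\theta)_+,\qquad \Xi(\theta):=\sum_{i\notin T}(u_i-\theta)_+ .
\]
Then
\begin{equation}\label{eq:slack}
G(\theta)\ge\|u\|_{(t)}+\Xi(\theta)\ \text{ for all }\theta,\qquad
G(u^*_t)=\|u\|_{(t)},\qquad \Xi(u^*_t)=0.
\end{equation}
For $-1\le l\le l_2$ define
\[
\phi_i^l:=\bigl(|y_i-c_i^l|-2^{-\max\{l,l_1\}}-\theta\bigr)_+ ,
\]
and for $l\ge0$ let $\Delta_i^l:=\phi_i^l-\phi_i^{l-1}$. Since
$\phi_i^{l_2}=(u_i-\theta)_+$, the quantity
\[
\hat G(\theta):=t\theta+\sum_i\phi_i^{-1}+\sum_{l=0}^{l_2}\frac1{p_l}\sum_{i\in R_l}\Delta_i^l
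\]
has mean $G(\theta)$. It is determined by $y,t,\theta,U$ and the sketch, because $c_i^l$
determines $c_i^{l-1}$. We set $\hat N(y,t):=\min_{\theta\in\Theta_y}\hat G(\theta)$.

\paragraph{The variance.}
We claim that for $0\le l\le l_2$,
\begin{equation}\label{eq:variance}
|\Delta_i^l|\le2^{1-l},\qquad
\sum_i(\Delta_i^l)^2\le4^{1-l}\min\{t,n_l\}+2^{1-l}\,\Xi(\theta).
\end{equation}
If $l\le l_1$, the same shift is used in $\phi^l$ and $\phi^{l-1}$. Then
$|\Delta_i^l|\le2^{-l}$, and $\Delta^l$ vanishes outside the support of $c^l$, which has size
$n_l\le t$.

If $l>l_1$, then $n_l>t$. From level $l-1$ to level $l$ the shift drops by $2^{-l}$, while
$|y_i-c_i^l|$ differs from $|y_i-c_i^{l-1}|$ by at most $2^{-l}$. So
$0\le\Delta_i^l\le2^{1-l}$. As $\phi_i^l$ is nondecreasing from level $l_1$ on, we also have
$\Delta_i^l\le\phi_i^{l_2}=(u_i-\theta)_+$. Summing separately over $i\in T$ and $i\notin T$
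proves \eqref{eq:variance}.

\paragraph{The error.}
A level with $p_l=1$ contributes no error to $\hat G(\theta)$. Otherwise
$2\Lambda/p_l=b_l/L^2$. By Bernstein's inequality and \eqref{eq:variance}, with probability at
least $1-2\exp(-\Lambda)$ the error of level $l$ is at most
\[
\frac1L\sqrt{b_l\bigl(4^{1-l}\min\{t,n_l\}+2^{1-l}\Xi(\theta)\bigr)}+\frac{2^{-l}b_l}{L^2}
\ \le\ \frac{4\cdot2^{-l}}{L}\sqrt{b_l\min\{t,n_l\}}+\frac{\Xi(\theta)}{2L}.
\]
Here we used $\sqrt{2^{1-l}b_l\Xi}\le2^{-l}b_l+\Xi/2$ and $b_l\le\min\{t,n_l\}$.
There are $\mathrm{poly}(nd/\delta)$ choices of $(y,t,\theta,l)$, so all these bounds hold
together with probability at least $3/4$.

For a level with $1\le b_l\le t$, let $j$ be the largest element of $J$ with $jb_l\le t$.
Either $t<2jb_l$, or $s<2j$ and so $n_l<2sb_l<4jb_l$. In both cases
\[
\sqrt{b_l\min\{t,n_l\}}\le2\sqrt j\,b_l=2j^{-1/2}\min\{t,jb_l\}.
\]
Summing over the at most $2L$ levels and using \eqref{eq:v}, we obtain
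\[
|\hat G(\theta)-G(\theta)|\le\Xi(\theta)+\mathcal E_t,\qquad
\mathcal E_t:=\frac8L\sum_{j\in J}j^{-1/2}\|v^{\oplus j}\|_{(t)}.
\]
By \eqref{eq:slack}, $\hat G(\theta)\ge\|u\|_{(t)}-\mathcal E_t$ for every $\theta\in\Theta_y$,
and $\hat G(u_t^*)\le\|u\|_{(t)}+\mathcal E_t$. Thus $\hat N(y,t)$ is within $\mathcal E_t$ of
$\|u\|_{(t)}$. Top-$t$ norms are additive on nonnegative nonincreasing vectors, so adding
\eqref{eq:trunc} gives \eqref{eq:decode}.
\end{proof}

\subsection{Removing the dimension for $\ell_p$-metrics}

In this subsection $\|\cdot\|=\|\cdot\|_p$, and hidden constants may also depend on $p$.

\begin{corollary}[\bf Coresets in $\ell_p$]\label{cor:lp}
Let $1\le p<\infty$, $q=\max\{2,p\}$ and $\eps\in(0,1/4]$. In $\ell_p^d$, with probability at
least $0.9$, Algorithm~1 outputs an $\eps$-coreset for some
\[
N=O\bigl(k\,\eps^{-q}\min\{k,\eps^{-z}\}\log^7(k/\eps)\bigr).
\]
If $\eps\le1/(2K)$ and $d\ge\eps^{-q}$, size $\Omega(k\eps^{-q})$ is necessary for every $k$,
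and size $\Omega(k\eps^{-q-z})$ is necessary for $k\ge\eps^{-q-z}$.
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower} and Example~\ref{ex:norms}. For the upper
bound, by Theorem~\ref{thm:sampling} it suffices to show that
$H(n,\delta)=O(\delta^{-q}\log^5(n/\delta))$. We reduce to dimension $(n/\delta)^{O(p)}$ by a
standard sampling of coordinates.

Let $P$ be pairwise $\delta$-separated by $Y$, where $|Y|\le n$. Points of norm more than
$2/\delta$ separate nothing, so we remove them from $Y$. We also add $0$ to $Y$. Put
$\gamma=\delta/10$ and $a_i=d^{-1/p}+\max_{y\in Y}|y_i|$, so that $\|a\|\le3n/\delta$.
Write each $c\in P$ as $c_1+c_2$, where $c_2$ is the restriction of $c$ to
$I=\{i:|c_i|>a_i/\gamma\}$. The restriction of any $y\in Y$ to $I$ has norm at most $\gamma$.
Hence $\|y-c\|$ is within $2\gamma$ of $(\|y-c_1\|^p+\|c_2\|^p)^{1/p}$.

Draw $i_1,\dots,i_m$ independently from the distribution $\pi_i=a_i^p/\|a\|^p$, and let
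$\Pi x=(x_{i_j}/(m\pi_{i_j})^{1/p})_{j\le m}$. Then $\|\Pi(y-c_1)\|^p$ is an average of $m$
independent variables with mean $\|y-c_1\|^p$ and values in $[0,(1+1/\gamma)^p\|a\|^p]$.
By Hoeffding's inequality, for a suitable $m=(n/\delta)^{O(p)}$ and each fixed $c$, with
probability at least $1/2$ all these averages are within $\gamma^p$ of their means.
Fix $\Pi$ for which this holds for at least half of $P$. For those centers, the points
$\tilde y=\Pi y\oplus0$ and $\tilde c=\Pi c_1\oplus\|c_2\|$ of $\ell_p^{m+1}$ satisfy
\[
\bigl|\|\tilde y-\tilde c\|-\|y-c\|\bigr|\le3\gamma\qquad\text{for all }y\in Y.
\]
In particular $\|\tilde c\|\le2$ and $\|\tilde y\|\le\|y\|+3$. So the points $\tilde c/2$ lie
in the unit ball and are pairwise $(\delta/15)$-separated by the points $\tilde y/2$.
Lemma~\ref{lem:entropy} in $\ell_p^{m+1}$ and Example~\ref{ex:norms} finish the proof.
\end{proof}

\section{Size lower bounds}

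Both lower bounds come from shattered sets. For $0\le F<F'\le R$, say that a finite set $P$ is
\emph{$(F,F',R)$-shattered with $B$ centers} if for every $\sigma\in\{\pm1\}^P$ there is a set
$C_\sigma$ of at most $B$ centers such that
\[
\dist(x,C_\sigma)\le F\ \text{ if }\sigma_x=-1,\qquad
F'\le\dist(x,C_\sigma)\le R\ \text{ if }\sigma_x=1.
\]
The first lemma is the argument with active and passive copies from~\cite{HLW24}, with opposite
queries compared as in~\cite{HHLX26}.

\begin{lemma}[\bf From shattering to coresets]\label{lem:copies}
Let $P$ be $(F,F',R)$-shattered with $B$ centers. Let $t\ge1$ be an integer and let $C_0$ be a set
of $m$ centers with $(t-1)\cost_z(P,C_0)\le R^z|P|$. Suppose that
$G:=\lfloor k/(B+(t-1)m)\rfloor\ge1$ and $\eps<(F'^z-F^z)/(8R^z)$. Then the union $X$ of $tG$
sufficiently distant translates of $P$ has no $\eps$-coreset of size at most $|X|/2$.
\end{lemma}

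\begin{proof}
Suppose $(S,w)$ is such a coreset. Extend $w$ by zero and put $\chi=w-1$. Call \emph{active} the
$G$ copies from which $S$ omits the most points. The sum of $|\chi(x)|$ over active points is then
at least $G|P|/2$. Choose signs $\sigma_x$ with $\sigma_x\chi(x)=|\chi(x)|$.

Let $C^+$ serve each active copy by the corresponding translate of $C_\sigma$, and every other copy
by a translate of $C_0$. Define $C^-$ in the same way from $-\sigma$. Each of these sets has at most
$k$ centers and cost at most $2GR^z|P|$. Points of the other copies have the same distance to both.
Therefore
\[
\frac{G|P|}2\,(F'^z-F^z)\ \le\ \sum_{x\in X}\chi(x)\bigl(\dist^z(x,C^+)-\dist^z(x,C^-)\bigr)
\ \le\ 4\eps\,GR^z|P|,
\]
which contradicts the choice of $\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We begin with a shattered set in the Hamming cube.

\begin{claim}\label{claim:hamming}
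For every $j\ge1$ there are $\alpha_1,\dots,\alpha_{m_0}\in\{\pm1\}^j$ with $m_0=\Omega(j)$ and
$m_0\le j$, an integer $h\in\{0\}\cup[j/4,j/2]$, and a number $\Delta\ge\sqrt j$ with the following
property. For every $\sigma\in\{\pm1\}^{m_0}$ there is $\tau\in\{\pm1\}^j$ whose Hamming distance
from $\alpha_i$ lies in $[h-\Delta,h]$ if $\sigma_i=-1$, and is at least $h+\Delta$ if $\sigma_i=1$.
\end{claim}

\begin{proof}
For $j$ below a constant, take $m_0=1$, $h=0$, $\Delta=j$ and $\tau=-\sigma_1\alpha_1$.
Otherwise let $m_0=\lfloor c_1j\rfloor$ for a small constant $c_1$, and let the $\alpha_i$ be the rows
of the matrix $M$ from Theorem~\ref{thm:kashin}. The support function of $M[-1,1]^j$ satisfies
\[
\|M^\top y\|_1\ge c_0j\|y\|_1/\sqrt{m_0}\ge4\sqrt j\,\|y\|_1,
\]
so this convex set contains $-4\sqrt j\,\sigma$. By Theorem~\ref{thm:spencer}, some sign vector
$\tau$ has $\|M\tau+4\sqrt j\,\sigma\|_\infty\le\sqrt j/2$. Its Hamming distance from $\alpha_i$ is
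$j/2+2\sqrt j\,\sigma_i\pm\sqrt j/4$. Take $h=\lfloor j/2-\frac74\sqrt j\rfloor$ and $\Delta=\sqrt j$.
\end{proof}

\begin{lemma}[\bf A gadget in every symmetric norm]\label{lem:gadget}
Let $d\ge2$, $0<\gamma\le1/2$ and $r=\lfloor d/2\rfloor$. There is an integer $m\le D(\gamma)$ with
$m=\Omega(D(\gamma))$ such that the following holds for every integer $1\le B\le\exp(r/8)$.
Some set of $mB$ points is covered by $m$ balls of radius $2\gamma$, and is
$(F,\,F+\gamma/750,\,3)$-shattered with $B$ centers for some $F\ge0.99$.
\end{lemma}

\begin{proof}
\emph{Blocks.}
Let $v\ge0$ attain $\rho(n_0)\ge\gamma$, where $n_0=D(\gamma)\ge2$. Put
$n=\lfloor n_0/2\rfloor\ge n_0/3$. Choose $j\le n$ maximizing $\|v^{\oplus j}\|/\sqrt j$, and scale
$v$ so that $\|v^{\oplus j}\|=1$. By the triangle inequality, restricting the maximum from $[n_0]$
to $[n]$ loses at most a factor $3$. So
\begin{equation}\label{eq:blocks}
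\|v^{\oplus n}\|\le\frac3{\gamma\sqrt j},\qquad \|v^{\oplus i}\|\le\sqrt{i/j}\quad(i\le j).
\end{equation}
Form $g=\lfloor n/j\rfloor$ groups of $j$ blocks of coordinates, each block as long as $v$. They
occupy at most $d/2$ coordinates. Reserve $r$ further coordinates for labels. Apply
Claim~\ref{claim:hamming} and set
\[
m:=gm_0,\qquad \delta:=\gamma/300,\qquad \beta:=\delta j/\Delta .
\]
By \eqref{eq:blocks}, $\beta\le\beta\|v^{\oplus n}\|\le0.01$.

For each group and each $\alpha_i$, take the vector that equals $\pm v$ on the blocks of that group,
with signs $\alpha_i$, and vanishes on the other groups. Call these vectors $p_1,\dots,p_m$. For
$\sigma\in\{\pm1\}^m$, let $q_\sigma$ equal $\pm\beta v$ on every block, where the signs in each group
are the vector $\tau$ that the claim provides for the corresponding part of $\sigma$. Up to signs and
a permutation, $p_a-q_\sigma$ equals
\[
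y(h'):=((1+\beta)v)^{\oplus h'}\oplus((1-\beta)v)^{\oplus(j-h')}\oplus(\beta v)^{\oplus(g-1)j},
\]
where $h-\Delta\le h'\le h$ if $\sigma_a=-1$, and $h'\ge h+\Delta$ if $\sigma_a=1$. The vector $y(h')$
is coordinatewise nondecreasing in $h'$, and its norm lies in $[0.99,1.01]$.

\emph{Balancing blocks against labels.}
Let $u=\one_{[r]}/\|\one_{[r]}\|$. Choose $\lambda\in\R$ to minimize the coercive convex function
$\|y(h)\oplus\lambda u\|-\lambda/20$, and put $F:=\|y(h)\oplus\lambda u\|$. The norm is even in
$\lambda$, so $\lambda\ge0$. Comparing with $\lambda=0$ gives $\lambda\le F\le1.01+\lambda/20$. Hence
$\lambda\le1.07$, and clearly $F\ge0.99$. By the chain rule for subgradients, some vector $\zeta$ of
dual norm at most $1$ satisfies
\[
\langle\zeta,\,y(h)\oplus\lambda u\rangle=F,\qquad \langle\zeta,\,0\oplus u\rangle=1/20 .
\]
These properties survive if we replace the block coordinates of $\zeta$ by their absolute values.
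They also survive averaging over permutations of the label coordinates, and over permutations of
the blocks within each of the three parts of $y(h)$. We perform these operations.

Let $\zeta_+\ge0$ and $\zeta_-\ge0$ be the inner products of $v$ with $\zeta$ on a block of the first
and of the second part, with $\zeta_+=0$ if $h=0$. By \eqref{eq:blocks},
$h\zeta_+\le\sqrt{1/2}$, so $\zeta_+\le4/j$. Expanding $F$ gives
\[
0.99\le F\le1.01\sqrt{1/2}+j\zeta_-+0.01+1.07/20,
\]
so $\zeta_-\ge1/(5j)$. Since $\beta\Delta=\delta j$, we conclude that
\begin{equation}\label{eq:gain}
\langle\zeta,\,y(h')\oplus\lambda u\rangle\ \ge\
\begin{cases}F+2\delta/5&\text{if }h'\ge h+\Delta,\\ F-8\delta&\text{if }h'\ge h-\Delta.\end{cases}
\end{equation}

\emph{The points and centers.}
By the Gilbert--Varshamov bound there are $B$ sign vectors of length $r$ at pairwise Hamming distance
at least $r/4$. Let $u_1,\dots,u_B$ be these vectors divided by $\|\one_{[r]}\|$. With
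$\kappa:=400\delta\le2\gamma$, the points are
\[
x_{a,b}:=p_a\oplus\kappa u_b\qquad(a\in[m],\ b\in[B]).
\]
They lie within distance $\kappa$ of the $m$ points $p_a\oplus0$. Given signs $\sigma_{a,b}$, let
$\sigma^b=(\sigma_{a,b})_{a\le m}$ and use the centers
$c_b:=q_{\sigma^b}\oplus(\lambda+\kappa)u_b$.

The distance from $x_{a,b}$ to $c_b$ is $\|y(h')\oplus\lambda u\|\le3$. If $\sigma_{a,b}=-1$, it is at
most $F$ by monotonicity. If $\sigma_{a,b}=1$, it is at least $F+2\delta/5$ by \eqref{eq:gain}.

Now let $b'\ne b$. On at least a quarter of the label coordinates, the absolute value of
$x_{a,b}-c_{b'}$ has coefficient $\lambda+2\kappa$ in place of $\lambda$. This raises the inner product
with $\zeta$ by at least $\kappa/40=10\delta$. By \eqref{eq:gain}, $\|x_{a,b}-c_{b'}\|\ge F+2\delta$.
Since $2\delta/5=\gamma/750$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
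Apply Lemma~\ref{lem:gadget} with $\gamma=K\eps$. We have $(F+\gamma/750)^z-F^z=\Omega(\gamma)$, so the
condition on $\eps$ in Lemma~\ref{lem:copies} holds when $K$ is large. Let $C_0$ consist of the centers
of the $m$ covering balls.

Taking $B=t=1$ gives a dataset of $km$ points and proves the first bound.

For the second bound take $t=\lfloor(2\gamma)^{-z}\rfloor$ and $B=mt$. Then
$(t-1)\cost_z(P,C_0)\le|P|$. Also $B\le d\eps^{-z}\le\exp(r/8)$, because $d\ge K\log(1/\eps)$. Moreover,
\[
B+(t-1)m\le2B\le\eps^{-z}D(K\eps)\le k,
\]
so $G\ge k/(4B)$. The dataset has $tG\cdot mB=GB^2\ge kB/4=\Omega(k\eps^{-z}D(K\eps))$ points, and every
$\eps$-coreset contains more than half of them.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}

\begin{proof}
Choose $L=\Theta(\log d)$ so that $[d]$ begins with consecutive intervals $I_1,\dots,I_{4L}$ of sizes
$|I_l|=16^l$. The vectors $f_l=4^{-l}\one_{I_l}$ are orthonormal. Every combination of them with
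coefficients in $\{1,2,3,4\}$ is nonincreasing.

Take a binary code of length $L$ and distance at least $L/4$ with $2^m$ words, where $m=\Omega(L)$.
Assign distinct words to the indices $i\in[m]$, and distinct words to the vectors
$\sigma\in\{\pm1\}^m$. To obtain the coefficients of $x_i$ in the basis $(f_l)$, replace each bit $a$ of
the word of $i$ by $(1+a,1+a,2-a,2-a)$. To obtain those of $-c_\sigma$, replace each bit $b$ of the word
of $\sigma$ by $(2b,2-2b,2b,2-2b)$. The four possible sums are
\[
(1,3,2,4),\quad(3,1,4,2),\quad(2,4,1,3),\quad(4,2,3,1),
\]
and any two of them differ in every position. Hence the vectors $v_{i,\sigma}:=x_i-c_\sigma$ are
nonnegative and nonincreasing, have Euclidean norm $F:=\sqrt{30L}$, and are at pairwise Euclidean
distance at least $\sqrt L$. Distinct ones therefore have inner product at most $\frac{59}{60}F^2$. Define
\[
\|y\|:=\max\Bigl\{\|y\|_2,\ \frac{1+\eta}{F}\max_{(i,\sigma):\,\sigma_i=1}\langle y^*,v_{i,\sigma}\rangle\Bigr\}.
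\]
This is a symmetric norm lying between $\|y\|_2$ and $(1+\eta)\|y\|_2$. Since
$(1+\eta)\frac{59}{60}<1$, the distance $\|x_i-c_\sigma\|$ equals $(1+\eta)F$ if $\sigma_i=1$ and $F$
otherwise. So $\{x_1,\dots,x_m\}$ is $(F,(1+\eta)F,(1+\eta)F)$-shattered with one center. We have
$1-(1+\eta)^{-z}\ge\eta/(1+\eta)>8\eps$, and Lemma~\ref{lem:copies} with $t=1$ gives the bound
$km/2=\Omega(k\log d)$.

For the last statement take $L=\lfloor d/4\rfloor$ and $f_l=e_l$, and replace $y^*$ by $(|y_l|)_l$ in the
definition of the norm. The same argument applies with $m=\Omega(d)$.
\end{proof}

\end{document}
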